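# On Estimating the Effective Value of Every Monotone Parameter of a Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The effective support size of a distribution is obtained by minimizing the support size over all nearby distributions. Given samples and an evaluation oracle, it can be estimated at a cost that does not depend on the distribution. We ask which feature of the support size is responsible for this, and show that a single feature suffices: merging elements cannot increase it.

Specifically, using $O(1/\delta^2)$ samples and evaluations of a distribution $\mathcal D$, we construct a distribution $\mathcal D^*$ such that each of the two is $\delta$-close to a deterministic image of the other. Consequently, for all parameters that never increase under merging and all $\epsilon\ge0$ at once, we obtain a number that lies between the $(\epsilon+\delta)$-effective value and the $\epsilon$-effective value. This complexity is optimal, and it improves on the $O(1/\delta^3)$ bound known for the support size itself. For joint parameters of $k\ge3$ distributions the optimal complexity is $\Theta(\delta^{-k}\log(1/\delta))$. For $k=2$ we determine it up to a factor of $\log^2(1/\delta)$.

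**Organization.** We first define monotone parameters and simulation (Definitions 1.1 and 1.2), relate the two notions (Section 1.2), and show that label-invariance cannot replace monotonicity (Section 1.3). The results are stated in Section 1.4 and their proofs are outlined in Section 1.5. Related work and notation appear in Sections 1.6 and 1.7. Section 2 presents and analyzes the algorithm, and Section 3 proves the lower bounds.

## 1 Introduction

The $\epsilon$-effective support size of a distribution $\mathcal D$, denoted $\mathtt{ess}_\epsilon(\mathcal D)$, is the least support size within total variation distance $\epsilon$ of $\mathcal D$. Goldreich [12] studied its estimation by algorithms that can both sample $\mathcal D$ and obtain $\mathcal D(x)$ for any element $x$. He showed that some slackness in $\epsilon$ is unavoidable, so the natural goal is to find a number in $[\mathtt{ess}_{\epsilon+\delta}(\mathcal D),\mathtt{ess}_\epsilon(\mathcal D)]$. He achieved this goal at a cost that grows roughly as $\log^*$ of the effective support size. Narayanan and Tětek [17] then achieved it with $O(1/\delta^3)$ queries, regardless of the distribution.

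Both works rely on the fact that $\mathtt{ess}_\epsilon$ counts the elements that remain when the lightest ones are removed. The definition, in contrast, makes sense for any parameter.

**Definition 1.1** (effective values and monotone parameters): *A* parameter *is a function $\pi$ from distributions to $\mathbb R\cup\{\pm\infty\}$. Its* $\epsilon$-effective value *is*
$$\pi_\epsilon(\mathcal D)=\inf\{\pi(\mathcal E):\mathcal E\text{ is }\epsilon\text{-close to }\mathcal D\}.$$
*The parameter is* monotone *if $\pi(f(\mathcal D))\le\pi(\mathcal D)$ for every $\mathcal D$ and every function $f$, where $f(\mathcal D)$ is the distribution of $f(x)$ for $x\sim\mathcal D$.*

The support size is monotone. So are the Shannon entropy, the Rényi entropies, the expected length of an optimal prefix code, and the expected number of attempts needed to guess a sample. An example of a different flavor is the *granularity*, which is the least $n$ such that all probabilities are multiples of $1/n$. Its effective value is the size of the smallest uniform sample space from which $\mathcal D$ can be approximately generated, and it depends on arithmetic relations among the probabilities.

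Our question is whether *the effective value of every monotone parameter can be estimated at a cost that depends only on the slackness $\delta$*, and if so, at what cost.

### 1.1 Beyond a single parameter

An arbitrary monotone parameter comes with no formula that an algorithm could exploit. We therefore look for an explicit distribution that can stand in for $\mathcal D$ with respect to all such parameters.

**Definition 1.2** (simulation and equivalence): *We say that $\mathcal D$* $\delta$-simulates *$\mathcal D'$ if $f(\mathcal D)$ is $\delta$-close to $\mathcal D'$ for some function $f$. Two distributions are* $\delta$-equivalent *if each $\delta$-simulates the other.*

Applying a function never increases the variation distance. Hence errors add up when simulations are composed.

We also consider $k$-tuples $\mathcal D=(\mathcal D_1,\ldots,\mathcal D_k)$ of distributions over one domain, with both oracles available for each $\mathcal D_i$. Here $f(\mathcal D)=(f(\mathcal D_1),\ldots,f(\mathcal D_k))$, and two tuples are $\epsilon$-close if they are $\epsilon$-close in each coordinate. Definitions 1.1 and 1.2 then apply verbatim. For example, the KL-divergence is a monotone parameter of pairs. The size of the union of the supports is monotone too, and its effective value is the size of the smallest set that has mass at least $1-\epsilon$ under every $\mathcal D_i$.

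### 1.2 Initial observations

The following observations hold for tuples as well as for single distributions. The first says that simulation is exactly the notion that we need.

**Observation 1.3** (simulation captures all monotone parameters): *$\mathcal D$ $\delta$-simulates $\mathcal D'$ if and only if $\pi_{\epsilon+\delta}(\mathcal D')\le\pi_\epsilon(\mathcal D)$ for every monotone $\pi$ and every $\epsilon\ge0$.*

**Proof:** Suppose that $f(\mathcal D)$ is $\delta$-close to $\mathcal D'$. If $\mathcal E$ is $\epsilon$-close to $\mathcal D$, then $f(\mathcal E)$ is $(\epsilon+\delta)$-close to $\mathcal D'$, and $\pi(f(\mathcal E))\le\pi(\mathcal E)$. For the converse, take $\epsilon=0$ and the parameter that equals 0 on the images of $\mathcal D$ and 1 elsewhere. ■

Following Goldreich and Ron [13], a property is *closed under mapping* if it contains $f(\mathcal D)$ whenever it contains $\mathcal D$. The parameter that is 0 on such a property and 1 elsewhere is monotone. Hence the distances of two $\delta$-equivalent distributions from the property differ by at most $\delta$.

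Some parameters, such as the min-entropy, are usually smoothed by maximizing over nearby distributions (cf. [20]). Let $\pi^\epsilon(\mathcal D)$ denote the corresponding supremum.

**Observation 1.4** (maximizing instead of minimizing): *If $\mathcal D$ $\delta$-simulates $\mathcal D'$ and $\delta'>\delta$, then $\pi^\epsilon(\mathcal D')\le\pi^{\epsilon+\delta'}(\mathcal D)$ for every monotone $\pi$ and every $\epsilon\ge0$.*

**Proof:** Modify the simulating function on an infinite set of tiny mass, so as to get a surjective $f$ with $f(\mathcal D)$ being $\delta'$-close to $\mathcal D'$. Let $\mathcal E'$ be $\epsilon$-close to $\mathcal D'$. Obtain $\mathcal E$ by rescaling $\mathcal D$ on each set $f^{-1}(y)$ to have mass $\mathcal E'(y)$, placing this mass arbitrarily in the set if the set had none. (For tuples, do so in each coordinate.) Then $f(\mathcal E)=\mathcal E'$, and so $\pi(\mathcal E)\ge\pi(\mathcal E')$. The distance between $\mathcal E$ and $\mathcal D$ equals that between $\mathcal E'$ and $f(\mathcal D)$, which is at most $\epsilon+\delta'$. ■

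### 1.3 Justifying the restriction to monotone parameters

Monotone parameters are invariant under relabeling, and one may hope that this invariance suffices. It does not. We show this by encoding a string in the histogram of a distribution, as was done for conditional sampling in [9, 1].

Call a family $(\mathcal D^z)_{z\in\{0,1\}^N}$ a *block encoding* if its domain is partitioned into $N$ fixed blocks, the mass of each block is independent of $z$, and the probabilities inside block $j$ depend only on $z_j$. Any sampling or evaluation query to $\mathcal D^z$ can then be answered by reading one bit of $z$. We combine such encodings with a standard fact.

**Fact 1.5** (a set of strings that is hard to test): *For every sufficiently large $N$ there is a set $C\subseteq\{0,1\}^N$ such that more than $N/10$ bits must be read in order to distinguish members of $C$ from strings at Hamming distance greater than $N/10$ from $C$.*

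**Proof:** The binary entropy of $0.1$ is below $0.47$. By the Gilbert–Varshamov bound, there is a linear code $C$ of dimension at most $N/2$ whose dual has distance greater than $N/10$. An algorithm that reads at most $N/10$ bits has the same view on a random codeword as on a random string. A random string is within distance $N/10$ of $C$ with probability at most $2^{-0.03N}$. ■

**Proposition 1.6** (label-invariance does not suffice): *For every sufficiently large $n$ there is a label-invariant parameter $\pi$ such that finding a number in $[\pi_{0.01}(\mathcal D),\pi_0(\mathcal D)]$ requires $\Omega(\log n)$ queries, even for distributions over $[n]$.*

**Proof:** Let $N=\lfloor\log_4n\rfloor-1$. For $j=0,\ldots,N-1$, block $j$ has $2\cdot4^{N-j}$ elements. If $z_j=0$, each has weight $2\cdot4^j$. Otherwise, half have weight $4^j$ and half have weight $3\cdot4^j$. After normalization, this is a block encoding in which each block has mass $1/N$.

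Each possible weight $w$ differs by at least $w/4$ from zero and from every other possible weight. Hence, if $z$ and $c$ differ in more than $N/10$ positions, then $\mathcal D^z$ is at distance greater than $1/80$ from every relabeling of $\mathcal D^c$. Let $\pi$ be 0 on the relabelings of the $\mathcal D^c$ with $c\in C$, and 1 elsewhere, and apply Fact 1.5. ■

### 1.4 The main results

In contrast to Proposition 1.6, a constant number of queries suffices for learning any distribution up to equivalence.

**Theorem 1.7** (learning a distribution up to equivalence): *There is an algorithm that, on input $\delta$ and oracle access to $\mathcal D$, makes $O(1/\delta^2)$ queries and outputs a distribution $\mathcal D^*$ that, with probability at least $0.9$, is $\delta$-equivalent to $\mathcal D$. The output is given as a list of $O(1/\delta^2)$ probabilities and their multiplicities, and only sampled elements are evaluated.*

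**Corollary 1.8** (all monotone parameters at once): *From a single set of $O(1/\delta^2)$ queries to $\mathcal D$ one can derive, with probability at least $0.9$, all of the following.*

1. *For every monotone $\pi$ and every $\epsilon\ge0$, a number in $[\pi_{\epsilon+\delta}(\mathcal D),\pi_\epsilon(\mathcal D)]$ and a number in $[\pi^\epsilon(\mathcal D),\pi^{\epsilon+\delta}(\mathcal D)]$.*
2. *For every nonempty property that is closed under mapping, the distance of $\mathcal D$ from it, up to $\pm\delta$.*

**Proof:** Invoke Theorem 1.7 with $\delta/3$. Output $\pi_{\epsilon+\delta/2}(\mathcal D^*)$, $\pi^{\epsilon+\delta/2}(\mathcal D^*)$, and the distance of $\mathcal D^*$ from the property. Correctness follows by applying Observations 1.3 and 1.4 in both directions. ■

Note that Item 1 involves no approximation factor, and assumes neither continuity nor boundedness of $\pi$. Also, by composing simulations, $O(1/\delta^2)$ queries to each of two unknown distributions determine, up to $\pm\delta$, the least error with which one can simulate the other. We count queries only; the time needed for evaluating $\pi_\epsilon(\mathcal D^*)$ depends on $\pi$.

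For tuples the cost is still independent of the distributions, but it grows with their number.

**Theorem 1.9** (several distributions): *For every constant $k\ge2$, Theorem 1.7 and Corollary 1.8 hold for $k$-tuples, with $O(1/\delta^2)$ replaced by $O(\delta^{-2}\log^3(1/\delta))$ if $k=2$, and by $O(\delta^{-k}\log(1/\delta))$ if $k\ge3$.*

**Theorem 1.10** (lower bounds): *Let $\delta>0$ be sufficiently small.*

1. *For every $\epsilon\in[0,0.5-\delta)$, finding a number in $[\mathtt{ess}_{\epsilon+\delta}(\mathcal D),\mathtt{ess}_\epsilon(\mathcal D)]$ requires $\Omega(1/\delta^2)$ queries.*
2. *For every constant $k\ge2$, there is a property of $k$-tuples (depending on $\delta$) that is closed under mapping, such that distinguishing tuples that have it from tuples that are $\delta$-far from it requires $\Omega(\delta^{-k}\log(1/\delta))$ queries.*

Thus our bounds are tight up to constant factors for every $k\ne2$. Pairs are strictly harder than single distributions, but we have not determined their exact complexity.

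**Open Problem 1.11** (the case of pairs): *Where between $\delta^{-2}\log(1/\delta)$ and $\delta^{-2}\log^3(1/\delta)$ is the query complexity of learning a pair of distributions up to $\delta$-equivalence?*

### 1.5 Techniques

The algorithm takes a sample and replaces each sampled element by many elements of the same weight. Their expected number is the reciprocal of the probability that the element is sampled, as in the Horvitz–Thompson estimator [15]. The work lies in showing that the result is equivalent to $\mathcal D$. We outline the argument for $k=1$.

**The difficulty.** Simulation is a packing problem, in which the weights of one distribution are items and those of the other are bins. The weights may be spread over arbitrarily many scales, most of which are missed by the sample. So items cannot just be matched to bins of similar size.

A sample of size $O(1/\delta^2)$ does reveal the mass below every weight threshold, up to $\pm\delta$, but this guarantee is too weak. Suppose that, for each $j\in[m]$, one distribution puts mass $1/m$ on elements of weight $2j/n$, and another puts it on elements of weight $(2j+1)/n$. Their cumulative masses differ by at most $1/m$. Yet in any image of the first distribution all weights are multiples of $2/n$, which forces an error of $\Omega((\log m)/m)$.

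**Passing to subadditive functions.** We write a linear program whose variables count elementary operations, such as merging two items or perturbing one. The dual solutions are Lipschitz subadditive functions $\varphi$. Each operation involves at most three weights, so the program can be rounded at the cost of three items of each weight on a floating-point grid. These weights have a geometrically decaying sum, and so the loss does not depend on the number of scales. Elements that are too heavy for this rounding occupy few scales, and we match them directly.

**The key estimate.** It remains to show that the sample estimates $\sum_x\varphi(\mathcal D(x))$ for all dual solutions simultaneously. The function $\varphi(p)/p$ may have arbitrarily large total variation. We show that *when $p$ is rounded to $r+1$ significant bits, the total variation is $O(r+1)$, over all scales together*. On the other hand, the last of these bits changes $\varphi(p)/p$ by only $O(2^{-r})$. The two bounds imply that, with $s$ samples, this bit contributes an error of $O(\sqrt{(r+1)2^{-r}/s})$. The sum over $r$ is $O(1/\sqrt s)$.

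**Several distributions.** For $k$-tuples the weights are vectors, and we apply the same estimate along each of $O(2^{(k-1)r})$ directions. For $k\ge3$ the finest precision dominates, and the factor $r\approx\log(1/\delta)$ survives. The lower bound explains why. When two tuples have equally many elements, merging items must leave some bin empty. Across $\log(1/\delta)$ consecutive scales an empty bin costs more than merging can save, and so each of these scales has to be learned separately.

### 1.6 Wider context

The closest prior works are [12, 17], which treat the support size only. The problem of approximating other label-invariant parameters is mentioned in [12, Sec. 1.6], and we are not aware of a general result on it in this model. The estimator of [17] also weights each sample by its reciprocal probability. Their bound for approximation factor 1 is $O(1/\delta^3)$, which Corollary 1.8 reduces to the optimal $O(1/\delta^2)$. They also give a cheaper algorithm for constant approximation factors greater than 1, and we do not improve on that one.

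Access by samples and evaluations was studied in [5, 8, 18] for specific problems, such as estimating distances and entropy. Approximating the entropy of a distribution over $[n]$ up to an additive constant takes $\Theta(\log^2n)$ queries [8, 7]. By Corollary 1.8, the dependence on $n$ disappears for the effective entropy. With samples alone, even testing the support size takes nearly linearly many samples (see [11, 21]). With conditional samples, all label-invariant properties are testable, but at a cost that grows with the domain [9, 1].

Closure under mapping was used in [13] for transferring testers to distributions over huge objects. Item 2 of Corollary 1.8 is similar in spirit to the testability of all monotone graph properties [3], except that here one polynomial bound serves all properties.

Simulating one *known* source by a function of another is a classical topic in information theory, studied mostly in asymptotic regimes [14, 16]. Several of our tools are borrowed. Subadditive and superadditive dual solutions are standard in the probabilistic analysis of bin packing [10], and weighted sampling was applied to bin packing in [4]. Our rounding follows Beck and Fiala [6]. Matching through successively coarser partitions is familiar from random matching problems (cf. [2]). Lemma 2.3 uses a stopping argument of the kind applied to the variation of martingales [19].

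### 1.7 Conventions and notations

Distributions range over a countably infinite domain, and may have infinite support. Closeness refers to total variation distance. A query is a call to either oracle, and lower bounds refer to success probability $2/3$. Hidden constants may depend on $k$. For a vector $v$, we write $|v|$ for its $\ell_1$-norm, which is additive on non-negative vectors. The *variation* of a sequence $h_1,\ldots,h_n$ is $\sum_{i<n}|h_{i+1}-h_i|$.

## 2 The algorithm

We prove Theorems 1.7 and 1.9 together. Fix $k\ge1$ and a tuple $\mathcal D$, and let
$$a_x=\tfrac1k\cdot(\mathcal D_1(x),\ldots,\mathcal D_k(x))\qquad\text{and}\qquad p_x=|a_x|.$$
Then $p$ is the average of the $\mathcal D_i$'s, and can be sampled with one query. We ignore elements with $p_x=0$.

**Algorithm 2.1** (sample and replicate): *The algorithm has a parameter $s$.*

1. *Draw a Poisson-distributed number of samples from $p$, with mean $s$. Obtain $a_x$ for each sampled $x$.*
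2. *For each distinct sampled $x$, independently draw $M_x\ge1$ from the geometric distribution with mean $1/\rho_x$, where $\rho_x=1-e^{-sp_x}$. Create $M_x$ new elements, each having weight $\mathcal D_i(x)$ in coordinate $i$, for all $i$.*
3. *Normalize each coordinate to have total weight 1, and output the resulting tuple $\mathcal D^*$. A coordinate of total weight 0 is replaced by a point mass on a new element.*

Let $M_x=0$ if $x$ is not sampled. Each $x$ is sampled independently with probability $\rho_x$, and so the $M_x$'s are independent. They satisfy $\mathbb E[M_x]=1$ and $\mathbb E[M_x^2]=(2-\rho_x)/\rho_x$. Using $e^y-1\ge\max(y,y^2/2)$, we get
$$p_x^2\cdot\mathrm{Var}[M_x]=\frac{2p_x^2}{e^{sp_x}-1}\le\frac{2p_x}{s}\cdot\min\left(1,\frac2{sp_x}\right).\tag{1}$$

**Arrays.** It is convenient to drop the normalization. An *array* is a countable family $A=(a_x)$ of vectors in $\mathbb R_{\ge0}^k$ with finite mass $|A|=\sum_x|a_x|$. The *cost* of a partial function $f$ from the indices of $A$ to those of an array $B=(b_y)$ is
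$$\sum_y\Big|b_y-\sum_{x\in f^{-1}(y)}a_x\Big|\;+\sum_{x:\,f(x)\text{ undefined}}|a_x|.$$
Let $\mathtt{cost}(A,B)$ be the infimum over $f$, and let $\Delta(A,B)=\max(\mathtt{cost}(A,B),\mathtt{cost}(B,A))$. We use the following facts.

- $\Delta$ satisfies the triangle inequality, by composition of functions.
- $\Delta$ is subadditive under disjoint unions of arrays.
- $\Delta(A,B)\le|A|+|B|$. If the arrays have the same indices, then also $\Delta(A,B)\le\sum_x|a_x-b_x|$.
- If the arrays of two tuples (scaled by $1/k$, as above) satisfy $\Delta<2\delta/k$, then the tuples are $\delta$-equivalent. To see this, extend the two partial functions arbitrarily.

**The two tools.** Let $T$ be a finite set of nonzero vectors in $\mathbb R^k_{\ge0}$, called *types*. A function $\varphi:T\cup\{0\}\to\mathbb R$ is *admissible* if $\varphi(0)=0$ and
$$\varphi(w)\le\varphi(u)+\varphi(v)+|w-u-v|\qquad\text{for all }u,v,w\in T\cup\{0\}.$$
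In particular, $|\varphi(u)-\varphi(w)|\le|u-w|$, and $\varphi(u+v)\le\varphi(u)+\varphi(v)$ whenever all three vectors are types. We write $\varphi(A)=\sum_x\varphi(a_x)$.

**Lemma 2.2** (from admissible functions to mappings): *For finite arrays $A$ and $B$ with entries in $T$,*
$$\mathtt{cost}(A,B)\le\max_{\varphi\text{ admissible}}\{\varphi(B)-\varphi(A)\}+3\sum_{t\in T}|t|.$$

**Proof:** A *move* is a triple $\mu=(u,v,w)\in(T\cup\{0\})^3$. It consumes $u$ and $v$, produces $w$, and has price $|w-u-v|$. It changes the number of vectors of type $t$ by
$$\kappa_{t,\mu}=\mathbf 1[w=t]-\mathbf 1[u=t]-\mathbf 1[v=t].$$
Let $A_t$ and $B_t$ count the entries of type $t$ in the two arrays. Consider the problem of minimizing the total price of the moves, taken with real multiplicities $\lambda_\mu\ge0$, subject to
$$\sum_\mu\kappa_{t,\mu}\cdot\lambda_\mu=B_t-A_t\qquad\text{for all }t\in T.\tag{2}$$
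This program is feasible, since the moves $(t,0,0)$ and $(0,0,t)$ delete and create a vector of type $t$, at price $|t|$. By linear programming duality, its value is the maximum that appears in the lemma.

*Rounding.* Start from an optimal solution. Call a variable *floating* if it is not an integer. Call a type $t$ *active* if the sum of $|\kappa_{t,\mu}|$ over the floating variables exceeds 3. Since $\sum_t|\kappa_{t,\mu}|\le3$ for each $\mu$, there are fewer active types than floating variables, as long as some variable is floating. Hence there is a nonzero change of the floating variables that preserves the equations of the active types. Choose its sign so that the price does not increase, follow it until some variable first becomes an integer, and repeat.

Each variable stays between the floor and the ceiling of its initial value. The equation of a type holds exactly until the type becomes inactive, and afterwards its left side changes by at most 3 in total. Adding at most three creations or deletions per type, we get a non-negative integral solution of Eq. (2) whose price is at most the claimed bound.

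*Extracting a function.* Form a graph whose vertices are the entries of $A$, the entries of $B$, and the moves of this solution (with multiplicity). Regard an entry of $A$ as producing its vector, and an entry of $B$ as consuming its vector. By Eq. (2), each type is produced as often as it is consumed. Match its productions to its consumptions arbitrarily, and draw an arc from producer to consumer for each matched pair.

All out-degrees are at most 1. A weakly connected component with $n$ vertices has at least $n-1$ arcs, and so it has at most one vertex of out-degree 0. In particular, it has at most one entry of $B$. Map the entries of $A$ in the component to this entry if it exists, and leave them unmapped otherwise.

Every arc is produced once and consumed once. Hence the sum of $w-u-v$ over the moves of a component equals its entry of $B$ (or 0) minus the sum of its entries of $A$. It follows that the contribution of each component to the cost is at most the total price of its moves. ■

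**Lemma 2.3** (sequences of small size and small variation): *Let $\xi_1,\ldots,\xi_n$ be independent random variables with mean zero and total variance $\sigma^2$. Let $H$ be the set of sequences in $[-\alpha,\alpha]^n$ that have variation at most $V$. Then*
$$\mathbb E\Big[\sup_{h\in H}\Big|\sum_ih_i\xi_i\Big|\Big]\le2\sigma\sqrt{\alpha(\alpha+V)}.$$

**Proof:** Fix $b>0$. We accumulate the $\xi_i$'s in a buffer, which is emptied whenever its magnitude exceeds $b$. Formally, let $E_0=0$. If $|E_{i-1}+\xi_i|\le b$, let $(E_i,J_i)=(E_{i-1}+\xi_i,0)$. Otherwise, let $(E_i,J_i)=(0,E_{i-1}+\xi_i)$.

In both cases $E_i^2+J_i^2=(E_{i-1}+\xi_i)^2$. Taking expectations and summing over $i$ gives $\sum_i\mathbb E[J_i^2]\le\sigma^2$. A nonzero $J_i$ has magnitude greater than $b$, and so $\sum_i\mathbb E|J_i|\le\sigma^2/b$.

Since $\xi_i=J_i+E_i-E_{i-1}$, summation by parts gives, for every $h\in H$,
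$$\Big|\sum_ih_i\xi_i\Big|=\Big|\sum_ih_iJ_i+h_nE_n+\sum_{i<n}(h_i-h_{i+1})E_i\Big|\le\alpha\sum_i|J_i|+b(\alpha+V).$$
The right side does not depend on $h$, and its expectation is at most $\alpha\sigma^2/b+b(\alpha+V)$. Optimizing over $b$ proves the lemma. ■

**The main analysis.** From now on $A=(a_x)$ is the array of $\mathcal D$, and $B$ is the random array that has $M_x$ copies of each $a_x$.

**Theorem 2.4** (analysis of Algorithm 2.1): *For every integer $R\ge1$,*
$$\mathbb E[\Delta(A,B)]=O\left(2^{-R}+\sum_{r=0}^R\sqrt{\frac{(L+r+1)\cdot2^{(k-2)r}}{s}}\right),\qquad\text{where}\quad L=\sum_{j=0}^{(k+1)R}\min\left(1,\frac{2^{j+1}}s\right).$$

**Proof:** Fix a finite set of elements that has $p$-mass at least $1-2^{-R}$. The other elements have expected mass at most $2^{-R}$ in each array, and we discard them. Let $\tau=2^{-(k+1)R}$. Call a remaining element $x$ *heavy* if $p_x\ge\tau$, and *light* otherwise. This splits the arrays into parts $A^{\rm hv},A^{\rm lt}$ and $B^{\rm hv},B^{\rm lt}$, which we treat separately.

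*Rounding the vectors.* For a number $q\in[2^e,2^{e+1})$, with $e\in\mathbb Z$, let $\lfloor q\rfloor_r$ be $q$ rounded down to a multiple of $2^{e-r}$. A *direction* is a non-negative vector of norm 1. Let $\Gamma_r$ be the set of directions whose coordinates are multiples of $2^{-r}$, and note that $|\Gamma_r|=O(2^{(k-1)r})$. For a direction $\theta$, obtain $\theta^{[r]}\in\Gamma_r$ by rounding its first $k-1$ coordinates down to such multiples and adding the excess to the last coordinate.

The *$r$-rounding* of a vector $a=q\theta$ is $a^{(r)}=\lfloor q\rfloor_r\cdot\theta^{[r]}$. It satisfies
$$|a-a^{(r)}|\le2k\cdot2^{-r}|a|\qquad\text{and}\qquad|a|/2\le|a^{(r)}|\le|a|.\tag{3}$$
The roundings are nested, in the sense that $a^{(r-1)}$ is the $(r-1)$-rounding of $a^{(r)}$.

**Claim 2.4.1** (the heavy elements): $\mathbb E[\Delta(A^{\rm hv},B^{\rm hv})]=O\big(2^{-R}+\sum_{r=0}^R\sqrt{L\cdot2^{(k-2)r}/s}\big)$.

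Proof: For $r=R,R-1,\ldots,0$, pair up as many still unpaired entries of $A^{\rm hv}$ and $B^{\rm hv}$ as possible, subject to paired entries having the same $r$-rounding. Let $U_r$ be the mass of the entries left unpaired after stage $r$, and let $U_{R+1}=|A^{\rm hv}|+|B^{\rm hv}|$. The final pairing defines a partial function in each direction. By Eq. (3), the cost of each is at most
$$U_0+\sum_{r=0}^R2k\cdot2^{-r}\cdot U_{r+1}.\tag{4}$$

Clearly $\mathbb E[U_{R+1}]\le2$. Now fix $r\le R$, and let $X_t$ be the set of heavy $x$ with $a_x^{(r)}=t$. Since the roundings are nested, exactly $|\sum_{x\in X_t}(M_x-1)|$ entries with $r$-rounding $t$ are unpaired after stage $r$. Each has norm at most $2|t|$. Let $\omega_t=\min(1,2/(s|t|))$. Using $|t|\le p_x$ for $x\in X_t$, Eq. (1), and the Cauchy–Schwarz inequality, we get
$$\mathbb E[U_r]\le2\sum_t\sqrt{\frac{2\,\omega_t\cdot p(X_t)}s}\le2\sqrt{\frac2s\sum_t\omega_t},$$
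where $t$ ranges over the $r$-roundings of heavy elements. Each such $t$ has norm in $[2^{-j},2^{-j+1})$ for some $j\in\{0,\ldots,(k+1)R\}$, and each $j$ accounts for at most $2^r|\Gamma_r|=O(2^{kr})$ of them. Hence $\sum_t\omega_t=O(2^{kr}L)$. Substituting into Eq. (4) proves the claim. ■

*The types used for light elements.* Assume that there are light elements, and let $q_0$ be the largest power of two that does not exceed any of their $p_x$'s. Let $T$ consist of the vectors $q\theta$ such that
$$\theta\in\Gamma_R,\qquad q=\lfloor q\rfloor_R,\qquad 2^{-R}q_0\le q\le\tau.$$
Then $T$ contains $a_x^{(r)}$ for every light $x$ and every $r\le R$. Each interval $[2^e,2^{e+1})$ contains at most $2^R$ of the allowed values of $q$. So, however small $q_0$ is,
$$\sum_{t\in T}|t|=O(|\Gamma_R|\cdot2^R\tau)=O(2^{-R}).\tag{5}$$
For an admissible $\varphi$, let $G(t)=\varphi(t)/|t|$. Then $|G|\le1$, and
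$$|G(t)-G(t')|=\frac{\big|\varphi(t)-\varphi(t')+G(t')\cdot(|t'|-|t|)\big|}{|t|}\le\frac{2|t-t'|}{|t|}.\tag{6}$$

**Claim 2.4.2** (the key estimate): *For every admissible $\varphi$, every $\theta\in\Gamma_R$ and every $r\le R$, the function $q\mapsto G(\lfloor q\rfloor_r\cdot\theta)$ has total variation at most $6(r+1)$ on $[q_0,\tau]$.*

Proof: Let $\gamma_e=G(2^e\theta)$. Subadditivity gives $\gamma_{e+1}\le\gamma_e$. Fix an interval $[2^e,2^{e+1}]\subseteq[q_0,\tau]$, and let $d=2^{e-r}$. The vectors $md\theta$, for $m=1,\ldots,2^{r+1}$, are all types. Define
$$\psi(m)=m\cdot\varphi(d\theta)-\varphi(md\theta).$$
Then $\psi(1)=0$, and $\psi$ is non-decreasing by subadditivity. Its last value is $\Psi=2^{e+1}(\gamma_{e-r}-\gamma_{e+1})$.

On the fixed interval, the function in the claim takes the successive values
$$G(md\theta)=\gamma_{e-r}-\psi(m)\cdot\frac1{md},\qquad m=2^r,\ldots,2^{r+1}.$$
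Here $\psi(m)$ increases within $[0,\Psi]$, while $1/(md)$ decreases from $2^{-e}$ to $2^{-e-1}$. Hence the variation of their product is at most
$$\Psi\cdot2^{-e}+\Psi\cdot2^{-e-1}=3(\gamma_{e-r}-\gamma_{e+1}).$$
When we sum over $e$, each non-negative difference $\gamma_i-\gamma_{i+1}$ is counted at most $r+1$ times. These differences sum to at most 2, and the claim follows. ■

**Claim 2.4.3** (the light elements): $\mathbb E[\Delta(A^{\rm lt},B^{\rm lt})]=O\big(2^{-R}+\sum_{r=0}^R\sqrt{(r+1)\cdot2^{(k-2)r}/s}\big)$.

Proof: Replace all entries of both arrays by their $R$-roundings. By Eq. (3), this changes $\Delta$ by $O(2^{-R})$ in expectation. By Lemma 2.2 (applied in both directions) and Eq. (5), it then suffices to bound the expectation of
$$\max_\varphi\Big|\sum_{x\text{ light}}(M_x-1)\cdot\varphi(a_x^{(R)})\Big|=\max_\varphi\Big|\sum_{x\text{ light}}\xi_x\cdot G(a_x^{(R)})\Big|,$$
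where $\xi_x=(M_x-1)\cdot|a_x^{(R)}|$. The $\xi_x$'s are independent and have mean zero. By Eq. (1), their total variance is at most $2/s$.

Write $G(a_x^{(R)})=\sum_{r=0}^Rh_r(x)$, where
$$h_0(x)=G(a_x^{(0)})\qquad\text{and}\qquad h_r(x)=G(a_x^{(r)})-G(a_x^{(r-1)})\quad\text{for }r\ge1.$$
By Eq. (6), and Eq. (3) applied to the vector $a_x^{(r)}$, we have $|h_r(x)|\le8k\cdot2^{-r}$.

Fix $r$. Partition the light elements into classes according to the direction $\theta\in\Gamma_r$ of $a_x^{(r)}$, and sort each class by $p_x$. Neither the classes nor the orders depend on $\varphi$ or on the sample. Within a class, the direction of $a_x^{(r-1)}$ is fixed too. So by Claim 2.4.2, the variation of $h_r$ along each class is at most $12(r+1)$.

Let $\sigma_\theta^2$ be the total variance of the $\xi_x$'s in the class of $\theta$. Applying Lemma 2.3 to each class, we get
$$\mathbb E\Big[\max_\varphi\Big|\sum_{x\text{ light}}\xi_xh_r(x)\Big|\Big]\le O\Big(\sqrt{(r+1)2^{-r}}\Big)\cdot\sum_{\theta\in\Gamma_r}\sigma_\theta\le O\Big(\sqrt{(r+1)2^{-r}}\Big)\cdot\sqrt{\frac{2|\Gamma_r|}s}.$$
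Summing over $r$ proves the claim. ■

The theorem follows by combining Claims 2.4.1 and 2.4.3. ■

**Proving Theorems 1.7 and 1.9.** Given $R$, we choose $s$ as follows.

- If $k=1$, let $s=4^R$. Then $L<4$, and the sum in Theorem 2.4 is $s^{-1/2}$ times a convergent series.
- If $k=2$, let $s=R^3\cdot4^R$. Then $L=O(R)$, and the sum is $O(R^{3/2}/\sqrt s)$.
- If $k\ge3$, let $s=R\cdot2^{kR}$. Then $L=O(R)$, and the sum is $O(\sqrt{R\cdot2^{(k-2)R}/s})$.

In all cases $\mathbb E[\Delta(A,B)]=O(2^{-R})$.

Next consider the normalization. Let $Z_i=\sum_xM_x\mathcal D_i(x)$, and let $B^*$ be the array of $\mathcal D^*$. Then $\Delta(B,B^*)\le\frac1k\sum_i|Z_i-1|$. Each $Z_i$ has mean 1, and since $\mathcal D_i(x)\le kp_x$, Eq. (1) gives $\mathrm{Var}[Z_i]\le2k^2/s$. As $s\ge4^R$, we obtain $\mathbb E[\Delta(A,B^*)]=O(2^{-R})$.

Hence, for a suitable $R=\log_2(1/\delta)+O(1)$, Markov's inequality gives $\Delta(A,B^*)<2\delta/k$ with probability at least $0.95$. In this case $\mathcal D$ and $\mathcal D^*$ are $\delta$-equivalent.

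Lastly, we abort if Step 1 calls for more than $20s$ samples, which happens with probability at most $0.05$. The resulting algorithm always makes $O(s)$ queries, and succeeds with probability at least $0.9$. The proof of Corollary 1.8 applies to tuples without change. ■

## 3 Lower bounds

Both items of Theorem 1.10 are proved using block encodings. They therefore hold even when the domain is known and arbitrary elements may be evaluated.

**Proving the first item of Theorem 1.10.** We use $N$ blocks, each having two elements and mass $1/N$. If $z_j=0$, the mass of block $j$ is placed on its first element. Otherwise it is split equally. If $z$ has $w\ge\eta N$ ones, then removing the lightest elements gives
$$\mathtt{ess}_\eta(\mathcal D^z)=N+w-\lfloor2\eta N\rfloor.$$

Let the bits of $z$ be independent tosses of a coin, and let $N$ tend to infinity. The following holds with probability $1-o(1)$. If the coin is fair, then every valid answer is at most $(1.5-2\epsilon+o(1))N$. If it shows 1 with probability $0.5+3\delta$, then every valid answer is at least $(1.5-2\epsilon+\delta-o(1))N$. Thus the estimator distinguishes the two coins using at most one toss per query, whereas $\Omega(1/\delta^2)$ tosses are required. ■

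**Proving the second item of Theorem 1.10.** Let $m=2^\ell$ be the largest power of two that does not exceed $1/(240k\delta)$. The blocks are indexed by the pairs $(j,u)$ with $j\in\{0,\ldots,\ell-1\}$ and $u\in\{m,\ldots,2m-1\}^k$. Their number is
$$N=\ell\cdot m^k=\Omega(\delta^{-k}\log(1/\delta)).$$

Block $(j,u)$ has $2m/2^j$ elements, to which we assign weight vectors as follows, with $e_1=(1,0,\ldots,0)$.

- If $z_{j,u}=0$, each element gets $2^j\cdot4u$.
- If $z_{j,u}=1$, the first half get $2^j(4u-e_1)$ and the second half get $2^j(4u+e_1)$.

In both cases the vectors of the block sum to $8m\cdot u$. By symmetry, all $k$ coordinates have the same total weight $Z$, and $Z\le12m^2N$. Dividing by $Z$ yields a tuple $\mathcal D^z$. These tuples form a block encoding, and they all have the same support, denoted $X$.

**Claim 3.1** (merging does not help): *If $z$ and $c$ differ in more than $N/10$ positions, then $\mathcal D^c$ does not $\delta$-simulate $\mathcal D^z$.*

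Proof: Consider the vectors $2^j(4u+be_1)$, for all blocks $(j,u)$ and all $b\in\{-1,0,1\}$. For a fixed $j$ they are at distance at least $2^j$ from one another, and their first coordinates lie in $[2^j(4m-1),\,2^j(8m-3)]$. The gap between this interval and the next one is $2^j$. Hence a vector with index $j$ is at distance at least $2^{j-1}$ from every other vector in the list.

Fix a function $f$. For $y\in X$, let $n_y=|f^{-1}(y)\cap X|$. Let $\mathtt{err}(y)$ be $Z$ times the $\ell_1$-distance between the vectors of probabilities of $y$ under $\mathcal D^z$ and under $f(\mathcal D^c)$. Call $y$ *marked* if it belongs to a block $(j,u)$ on which $z$ and $c$ differ, and in that case give it a *charge* of $2^{j-1}\le m/4$. Each such block has total charge $m$, and so the total charge exceeds $mN/10$. We show that the errors cover the charges.

If $y$ is marked and $n_y=1$, then $\mathtt{err}(y)$ is at least the charge of $y$, because its vector under $z$ is not the vector of any element under $c$.

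Let $K$ be the number of $y\in X$ with $n_y=0$. Since $\sum_{y\in X}n_y\le|X|$, at most $K$ elements have $n_y\ge2$. So the marked elements with $n_y\ne1$ have total charge at most $2K\cdot m/4$. This is covered by the $K$ elements with $n_y=0$, each of which has error at least $4m-1$.

Hence $\sum_{y\in X}\mathtt{err}(y)>mN/10$. It follows that, in some coordinate, the variation distance between $f(\mathcal D^c)$ and $\mathcal D^z$ exceeds
$$\frac{mN/10}{2kZ}\ge\frac1{240km}\ge\delta.\qquad■$$

Let $C$ be as in Fact 1.5, and let the property consist of all tuples $f(\mathcal D^c)$, where $c\in C$ and $f$ is arbitrary. This property is closed under mapping, and it contains $\mathcal D^z$ for every $z\in C$. By Claim 3.1, $\mathcal D^z$ is $\delta$-far from it whenever $z$ is at distance greater than $N/10$ from $C$. Since each query is answered by reading one bit of $z$, more than $N/10$ queries are required. ■
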